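# Sharp Limits of Mean Embeddings for Cause-Effect Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well causal direction can be read from kernel mean embeddings when a cause-effect pair is observed together with other variables. We construct a distribution over identifiable, well-conditioned linear non-Gaussian models on $d$ variables, for which a polynomial-time rule recovers the whole causal graph from $O(\log d)$ observations. Yet, for every kernel, an $L$-Lipschitz classifier of the exact embedding has trivial surrogate risk unless $L$ is exponential in $d$. For $L=2^{\lambda d/2}$ and $0<\lambda\le1$, the best risk converges to $(1-2h^{-1}(\lambda))^2$, where $h$ is the binary entropy. We also find the exact limiting error of adaptively chosen embeddings. At inverse-polynomial accuracy, linearly many rounds are necessary and sufficient. Finally, mean-pooling networks with polynomial layerwise Lipschitz constants need depth of order $d/\log d$, whatever their width.

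## 1 Introduction

Supervised causal inference learns to orient causal relationships from datasets whose structure is known. Lopez-Paz et al. (2015) gave this approach a theory. Labeled distributions are drawn from a *Mother distribution*, each is represented by a kernel mean embedding, and a Lipschitz classifier is fitted to the embeddings. Their excess risk bound has no explicit dependence on the dimension. For more than two variables, they propose to embed each pair along with every subset of the other variables, called a *context*. Their implementation uses contexts of size one.

An excess risk bound compares the learned classifier with the best one in its class. It leaves open how good that best classifier is. Since characteristic kernels lose no information, one might hope that a well-chosen kernel and a moderate Lipschitz constant suffice whenever the causal problem is easy. We give an example in which this fails exponentially, and compute its exact limiting risk.

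### 1.1 Prior Art

Later analyses of learning from distributions sharpen the estimation error (Szabó et al., 2016; Bachoc et al., 2023; Fiedler, 2026). They control the approximation error by assumptions on the problem. The lower bounds of Tolstikhin et al. (2017) and Cribeiro-Ramallo et al. (2026) concern estimation of the embedding itself. Sriperumbudur et al. (2010) observed that a *fixed* kernel barely detects a rapid sinusoidal perturbation of a density. We use such perturbations, but our kernel may be tailored to their frequency and to the entire Mother distribution.

Other limitations of causal learning come from non-identifiability (Montagna et al., 2024) or from observing only some marginals (Budroni et al., 2016). Neither obstacle is present here. Learned embeddings were used by Lopez-Paz et al. (2017). Lorch et al. (2022) found empirically that their network deteriorates when it aggregates over observations only once.

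An approximate mean embedding is a batch of *statistical queries* (Kearns, 1998). Exponential gaps between one batch and many are known for certain classification problems (Kasiviswanathan et al., 2011; Daniely & Feldman, 2019; Dagan & Feldman, 2020). Joseph et al. (2020) prove a round hierarchy for pointer chasing under local privacy. We know of no earlier round lower bound for observational causal ordering, and of no earlier approximation lower bound for it that holds for all kernels.

We borrow three ideas:

- Bounding queries through pairwise correlations (Blum et al., 1994; Feldman et al., 2017).
- Hiding non-Gaussian structure along unknown directions (Diakonikolas et al., 2017; Bruna et al., 2021).
- An adversary that reveals an instance layer by layer (Nemirovski, 1994).

### 1.2 Our Contribution

For one Mother distribution, we prove three lower bounds and match each by a construction.

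1. With a single embedding, the threshold for vanishing risk is a Lipschitz constant of $2^{d/2+o(d)}$ (Theorem 1). A kernel that enumerates all contexts attains this exponent, and no kernel improves it.
2. With adaptively chosen embeddings of accuracy $d^{-K/2}$, for non-integer $K>1$, the threshold is $(1+o(1))\,d/(2\lfloor K\rfloor)$ rounds (Theorem 2). In this model, the sequential structure of algorithms such as DirectLiNGAM (Shimizu et al., 2011) is unavoidable.
3. With stacked pooling layers, the required depth is of order $d/\log d$ (Theorem 3).

The main new tool is an anti-concentration inequality for the Gram–Schmidt bases of one Gaussian matrix under two column orders (Lemma 3).

Section 2 fixes definitions. Section 3 gives the construction and treats a single embedding. Section 4 treats adaptive and deep embeddings. Proofs are in the appendices, and Table 1 collects the notation.

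| Symbol | Meaning |
|---|---|
| $d$, $N$ | Number of variables and of observations per distribution |
| $\pi$, $P_\pi$, $l$ | Causal order, its distribution, and its label |
| $\mu_k(P)$, $R_\varphi$ | Mean embedding and surrogate risk |
| $r_{a,C}$ | Standardized residual of variable $a$ given context $C$ |
| $\mathcal G_m$ | Knowledge of the first $m$ and last $m$ variables of $\pi$ |
| $w=d-2m$ | Number of remaining variables |
| $P^m_\pi$ | $P_\pi$ with the noises of those $w$ variables made Gaussian |
| $h$, $h^{-1}$ | Binary entropy in bits, and its inverse with values in $[0,\frac12]$ |

*Table 1. Notation.*

## 2 Kernel Mean Embeddings and Their Classifiers

A *kernel* is a function $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ on $\mathbb R^d$. Its *feature map* $\Phi$ is any measurable map into the unit ball of a separable Hilbert space. The mean embedding of $P$ is $\mu_k(P)=\int k(x,\cdot)\,dP(x)$, an element of the reproducing kernel Hilbert space $\mathcal H_k$.

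This covers Gaussian kernels and normalized random or learned features. It also covers any concatenation of $Q$ embeddings of marginals, rescaled by $Q^{-1/2}$.

Fix a convex, $L_\varphi$-Lipschitz cost $\varphi\ge0$ with $\varphi(0)=1$ and $\varphi(-\infty)=0$, such as the hinge or base-two logistic cost. For a Mother distribution $\mathscr M$ over pairs $(P,l)$ with $l\in\{-1,1\}$, let
$$
R_\varphi(f)=\mathbb E\,\varphi\bigl(-l f(\mu_k(P))\bigr),\qquad
R^*(L)=\inf_k\ \inf_{f\ L\text{-Lipschitz}}R_\varphi(f).
$$
The classifier $f=0$ has risk $1$.

Theorem 3 of Lopez-Paz et al. (2015) bounds the risk of empirical risk minimization over a class of $L$-Lipschitz functionals. The bound is the best risk in the class plus nonnegative terms, one of which is at least $2L_\varphi L/\sqrt N$. Their guarantee is therefore never smaller than
$$
R^*(L)+2L_\varphi L/\sqrt N. \tag{1}
$$

## 3 A Mother Distribution That Defeats Every Kernel

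Throughout, $d$ is even and large, and limits are taken as $d\to\infty$. The construction has four steps.

1. Draw independent vectors $g_1,\dots,g_d\sim\mathcal N(0,I_{2d}/(2d))$. Let $G$ have these columns, and put $\Sigma=G^\top G$. The matrix $G$ is drawn once, and is then fixed and known.

2. For $a\notin C\subseteq\{1,\dots,d\}$, let $u_{a,C}$ be the normalized component of $g_a$ orthogonal to $\{g_c:c\in C\}$. Put
$$y(x)=G\Sigma^{-1}x,\qquad r_{a,C}(x)=\langle u_{a,C},y(x)\rangle .$$
This is the standardized residual of the regression of $x_a$ on $x_C$ under covariance $\Sigma$. For an order $\pi=(\pi_1,\dots,\pi_d)$, call the $d$ pairs $(\pi_j,\{\pi_1,\dots,\pi_{j-1}\})$ *true*. Their vectors $u_1^\pi,\dots,u^\pi_d$ form a Gram–Schmidt basis.

3. Let $\xi_1,\dots,\xi_d$ be independent, each with density
$$\mathcal N(z\mid0,1)\bigl(1+\tfrac12\sin\omega z\bigr),\qquad\omega=d^{19}.$$
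Let $P_\pi$ be the law of $X=G^\top\sum_j\xi_ju_j^\pi$. Equivalently,
$$X_{\pi_j}=\sum_{i\le j}\langle u_i^\pi,g_{\pi_j}\rangle\,\xi_i .$$

4. The Mother distribution $\mathscr M$ draws $\pi$ uniformly and returns $(P_\pi,l)$. Here $l=1$ if variable $1$ precedes variable $2$, and $l=-1$ otherwise.

Each $P_\pi$ is a linear non-Gaussian acyclic model with causal order $\pi$ and no hidden variables, so it is identifiable (Shimizu et al., 2006). Almost surely its graph is complete, and the label distinguishes $X_1\to X_2$ from $X_1\leftarrow X_2$. All the $P_\pi$ have the same covariance, a multiple of $\Sigma$. Its condition number is at most $64$ with probability $1-o(1)$.

### 3.1 Inference from Few Observations

Write $\psi_{a,C}=\sin(\omega r_{a,C})$.

**Lemma 1.** *With probability $1-o(1)$ over $G$, all but a fraction $d^{-2}$ of the orders satisfy, for every pair $(a,C)$,*
$$
\Bigl|\int\psi_{a,C}\,dP_\pi-\tfrac14\mathbf 1\{(a,C)\text{ is true}\}\Bigr|\le e^{-d^2/3}.
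$$

*Proof.* See Section B.1. ∎

We call these orders *separated*. For them, causal inference is easy.

**Proposition 1.** *A polynomial-time rule recovers every separated order from $N=\lceil600\log d\rceil$ observations, with probability at least $1-2/d$.*

*Proof.* Start with $C=\emptyset$, and repeatedly append the variable $a\notin C$ that maximizes the empirical mean of $\psi_{a,C}$. This succeeds if the at most $d^2$ empirical means in which $C$ is a prefix of $\pi$ are accurate to $1/10$. By Hoeffding's inequality, that fails with probability at most $2d^2e^{-N/200}$. ∎

### 3.2 What an Embedding Can Detect

The *depth* of position $j$ is $\min\{j,d+1-j\}$. The *state at level $m$* lists the variables occupying the positions of depth at most $m$. Let $\mathcal G_m$ be the $\sigma$-field it generates.

Obtain $P^m=P_\pi^m$ from $P_\pi$ by replacing the noises of depth greater than $m$ by standard Gaussians. Its density with respect to $P^0=\mathcal N(0,\Sigma)$ is
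$$
\prod_{j:\ \mathrm{depth}(j)\le m}\Bigl(1+\tfrac12\sin\bigl(\omega\langle u_j^\pi,y(x)\rangle\bigr)\Bigr). \tag{2}
$$
Each factor depends only on a variable and the set of its predecessors. Hence $P^m$ is $\mathcal G_m$-measurable. Also $P^{d/2}=P_\pi$.

Given the state at level $m$, the true pair at a position of depth $m+s$ has $s\binom ws$ possible values, where $w=d-2m$. The next lemma shows that no feature map does much better than spreading its norm evenly over these candidates.

**Lemma 2.** *There are numbers $\Gamma=2^{o(d)}$ for which the following holds with probability $1-o(1)$ over $G$. There are events $A_0\supseteq\dots\supseteq A_{d/2}=:A$, with $A_m\in\mathcal G_m$ and $\mathbb P(A)\ge1-d^{-1/2}$, such that on $A_m$*
$$
\mathbb E\Bigl[\Bigl\|\int\Phi\,d(P^{m+s}-P^{m+s-1})\Bigr\|\ \Big|\ \mathcal G_m\Bigr]\le\kappa(w,s):=\frac{3\min\{(9/4)^s,\Gamma\}}{\sqrt{s\binom ws}}
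$$
*for all $1\le s\le w/2$ and every feature map $\Phi$ chosen as a function of the state at level $m$.*

*Proof.* See Section B.2. ∎

Since $\mathcal G_0$ is trivial, $A_0$ always holds. From now on we fix, for each $d$, any $G$ that satisfies the conclusions of Lemmas 1 and 2.

### 3.3 The Exact Approximation Error

For $\lambda>0$ and $0\le x\le1$, define
$$
T_\lambda(x)=\begin{cases}x\bigl(1-2h^{-1}(\lambda/x)\bigr),&x>\lambda,\\0,&x\le\lambda.\end{cases}
$$
This function is nondecreasing in $x$ and jointly continuous. It gives the fraction of variables left unordered by one embedding, when a fraction $x$ was unordered before.

**Theorem 1.** *For every $\lambda>0$,*
$$R^*\bigl(2^{\lambda d/2}\bigr)\longrightarrow T_\lambda(1)^2 .$$
*The limit is attained by continuous, shift-invariant, characteristic kernels. In particular, $R^*(L)\to1$ whenever $L=2^{o(d)}$.*

*Proof.* See Section B.3. ∎

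For example, at $L=2^{d/4}$ the best risk still tends to about $0.61$. The guarantee (1) can tend to zero only if $N\ge2^{d-o(d)}$, although $O(\log d)$ observations suffice by Proposition 1.

A sharper estimation bound cannot remove the need for an exponential Lipschitz constant. Theorem 1 already grants exact embeddings and full knowledge of $\mathscr M$.

## 4 Extensions to Adaptive and Deep Embeddings

We now drop the Lipschitz condition and let the kernel depend on the data. A *$t$-round procedure of accuracy $\tau$* works as follows. In round $i$, it chooses a kernel $k_i$ using the previous answers, and receives an element of $\mathcal H_{k_i}$ within distance $\tau$ of $\mu_{k_i}(P)$. After $t$ rounds it outputs a label. Its computation is unrestricted.

Let $\mathrm{err}(t,\tau)$ be the least misclassification probability under $\mathscr M$, for worst-case answers. An empirical embedding has root mean square error at most $N^{-1/2}$, so accuracy $\tau$ corresponds to about $\tau^{-2}$ observations.

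**Theorem 2.**

*(a) For fixed $t\ge1$ and $\lambda>0$, with $T_\lambda^t$ denoting the $t$-th iterate,*
$$\mathrm{err}\bigl(t,2^{-\lambda d/2}\bigr)\longrightarrow\tfrac12\,T_\lambda^t(1)^2 .$$

*(b) For fixed $\theta>0$ and non-integer $K>0$,*
$$\mathrm{err}\bigl(\lfloor\theta d\rfloor,d^{-K/2}\bigr)\longrightarrow\tfrac12\max\bigl\{0,\,1-2\lfloor K\rfloor\theta\bigr\}^2 .$$

*Proof.* See Section B.4. ∎

The case $t=1$ applies to any classifier, including a random forest, that must tolerate perturbations of its input.

The theorem also covers ordinary statistical queries. A batch $\phi_1,\dots,\phi_Q:\mathbb R^d\to[-1,1]$ of tolerance $\tau_0$ is answered by the kernel $Q^{-1}\sum_i\phi_i(x)\phi_i(x')$ at accuracy $\tau_0/\sqrt Q$. So polynomially many queries of inverse-polynomial tolerance need $\Omega(d)$ rounds to beat guessing by a constant.

A second way to adapt is to stack pooling layers, as in Zaheer et al. (2017). A *pooling network* of depth $t$ and constant $L\ge1$ sets $H_0=0$ and
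$$
H_i(x)=\Phi_i\Bigl(x,\ H_{i-1}(x),\ \int H_{i-1}\,dP\Bigr),\qquad i=1,\dots,t,
$$
and outputs the score $f(\int H_t\,dP)$. Each $\Phi_i$ is measurable, takes values in the unit ball of a separable Hilbert space, and is $L$-Lipschitz in each of its last two arguments. The function $f$ is $L$-Lipschitz.

**Theorem 3.** *If $t\log(dL)=o(d)$, every pooling network has $\varphi$-risk at least $1-o(1)$. Conversely, for $L\ge d^2$, some network of depth $1+\lceil d/\log_2L\rceil$ has $\varphi$-risk $o(1)$.*

*Proof.* See Section B.5. ∎

Some stability requirement is necessary in all three theorems. The exact empirical embedding under a characteristic kernel determines the sample, so an unrestricted classifier could decode it and apply Proposition 1.

## 5 Future Work

Our noise law varies with $d$, and we have not optimized its frequency $d^{19}$. The results say nothing about a fixed noise law, for which cumulants of bounded order are informative. It remains to locate the transition between these regimes. The convergence given by our proofs is also slow, so useful bounds for moderate $d$ are open. Finally, Theorem 3 does not cover unrestricted attention between observations.

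## References

- Bachoc, F., Béthune, L., González-Sanz, A., Loubes, J.-M. Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335, 2023.
- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- Bruna, J., Regev, O., Song, M. J., Tang, Y. Continuous LWE. *STOC*, 2021.
- Budroni, C., Miklin, N., Chaves, R. Indistinguishability of causal relations from limited marginals. arXiv:1607.08540, 2016.
- Cribeiro-Ramallo, J., Kalinke, F., Szabó, Z. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235, 2026.
- Dagan, Y., Feldman, V. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- Daniely, A., Feldman, V. Locally private learning without interaction requires separation. *NeurIPS*, 2019.
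- Davidson, K., Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- Diakonikolas, I., Kane, D., Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *JACM*, 2017.
- Fiedler, C. Statistical learning theory for distributional classification. arXiv:2601.14818, 2026.
- Joseph, M., Mao, J., Roth, A. Exponential separations in local differential privacy. *SODA*, 2020.
- Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S., Smith, A. What can we learn privately? *SIAM J. Comput.*, 2011.
- Kearns, M. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- Lopez-Paz, D., Muandet, K., Schölkopf, B., Tolstikhin, I. Towards a learning theory of cause-effect inference. *ICML*, 2015.
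- Lopez-Paz, D., Nishihara, R., Chintala, S., Schölkopf, B., Bottou, L. Discovering causal signals in images. *CVPR*, 2017.
- Lorch, L., Sussex, S., Rothfuss, J., Krause, A., Schölkopf, B. Amortized inference for causal structure learning. *NeurIPS*, 2022.
- McShane, E. J. Extension of range of functions. *Bull. AMS*, 1934.
- Montagna, F., Cairney-Leeming, M., Sridhar, D., Locatello, F. Demystifying amortized causal discovery with transformers. arXiv:2405.16924, 2024.
- Muirhead, R. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- Shimizu, S., Hoyer, P., Hyvärinen, A., Kerminen, A. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.
- Shimizu, S., et al. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR*, 2011.
- Sriperumbudur, B., Gretton, A., Fukumizu, K., Schölkopf, B., Lanckriet, G. Hilbert space embeddings and metrics on probability measures. *JMLR*, 2010.
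- Szabó, Z., Sriperumbudur, B., Póczos, B., Gretton, A. Learning theory for distribution regression. *JMLR*, 2016.
- Tolstikhin, I., Sriperumbudur, B., Muandet, K. Minimax estimation of kernel mean embeddings. *JMLR*, 2017.
- Zaheer, M., et al. Deep sets. *NeurIPS*, 2017.

## A Geometric Considerations

We use two standard facts about $G$.

**Conditioning.** A $p\times d$ standard Gaussian matrix with $p\ge d$ has all its singular values within $\sqrt d+z$ of $\sqrt p$, with probability at least $1-2e^{-z^2/2}$ (Davidson & Szarek, 2001). So the event $\mathcal W$ that the singular values of $G$ lie in $[\frac14,2]$ has probability $1-o(1)$. On $\mathcal W$, each $g_a$ has norm at most $2$, and distance at least $\frac14$ from the span of the other columns.

**Bartlett's decomposition** (Muirhead, 1982, Theorem 3.2.14). For a fixed order $\sigma$, the variables $R^\sigma_{ij}=\langle u^\sigma_i,g_{\sigma_j}\rangle$, $i\le j$, are independent. The law of $\sqrt{2d}\,R^\sigma_{ij}$ is standard normal for $i<j$, and $\chi_{2d-j+1}$ for $i=j$. Thus the off-diagonal entries have density at most $\sqrt d$. By Stirling's formula, the diagonal entries have density at most $\sqrt{2d}$.

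For a *pattern* $\epsilon\in\{-1,0,1\}^d$, let $|\epsilon|$ be the size of its support, and put $v_\epsilon^\pi=\sum_j\epsilon_ju_j^\pi$. Expanding the sines in (2) gives
$$
\frac{dP_\pi}{dP^0}=\sum_\epsilon c_\epsilon\,e^{\mathrm i\omega\langle v_\epsilon^\pi,y\rangle},\qquad|c_\epsilon|=4^{-|\epsilon|},\qquad\sum_\epsilon|c_\epsilon|=(3/2)^d. \tag{3}
$$
We must show that different orders rarely give nearby frequencies $v_\epsilon^\pi$, even when many basis vectors are combined. Set $\delta=d^{-18}$, so that $\omega\delta=d$.

**Lemma 3.** *Fix an order $\sigma$ and a pattern $\epsilon$ with support $J$. Let*
$$\mathcal C=\mathcal W\cap\bigl\{\|v_\epsilon^{\mathrm{id}}-v_\epsilon^\sigma\|\le\delta\bigr\}.$$
*For $j\in J$, put $r=|\{i<j:\sigma_i\ge j\}|$. For large $d$, the following hold.*

*(a) If $r\ge1$, then $\mathbb P_G(\mathcal C)\le2d^{1-7r}$.*

*(b) If $r=0$ and $\sigma_j\ne j$, then $\mathbb P_G(\mathcal C)\le d^{-7}$.*

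*(c) If the sequence $(\sigma_i)_{i\in J}$ has at least $b$ descents, then $\mathbb P_G(\mathcal C)\le d^{-7b}$.*

*Proof.* Use coordinates in the basis $u_1^{\mathrm{id}},\dots,u_d^{\mathrm{id}}$. Then $v:=v_\epsilon^{\mathrm{id}}$ is the deterministic vector $\epsilon$. The vectors $g_a$ become the independent columns of $R^{\mathrm{id}}$. Column $a$ is supported on coordinates $1,\dots,a$, and its first $a-1$ coordinates are Gaussian.

We expose these columns in the order $\sigma$. Put $v'=v_\epsilon^\sigma$, $\rho=d^{-8}$ and $\beta=\rho/(4\sqrt d)$. Let $\Pi_i$ project onto the orthogonal complement of $g_{\sigma_1},\dots,g_{\sigma_{i-1}}$, and define
$$F_i(g)=\langle\Pi_iv,g\rangle-\epsilon_i\|\Pi_ig\| .$$
Let $\mathcal E_i$ be the event that
$$|F_i(g_{\sigma_i})|\le2\delta\quad\text{and}\quad|\partial_cF_i(g_{\sigma_i})|\ge\beta\ \text{ for some }c<\sigma_i .$$
This event depends only on the first $i$ exposed columns.

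*The events $\mathcal E_i$ are rare.* Fix $c<\sigma_i$. Condition on the earlier columns and on all coordinates of $g_{\sigma_i}$ except coordinate $c$. As a function of that coordinate, $F_i$ is convex or concave. It is differentiable, because the triangular columns remain linearly independent.

The set where its derivative has modulus at least $\beta$ consists of at most two intervals. On each, the condition $|F_i|\le2\delta$ holds on a set of length at most $4\delta/\beta$. Summing over $c$, the probability of $\mathcal E_i$ given the earlier columns is at most
$$d\cdot\sqrt d\cdot8\delta/\beta=32d^{-8}\le d^{-7}.$$
Hence, for every fixed set $I$ of positions,
$$\mathbb P_G\Bigl(\bigcap_{i\in I}\mathcal E_i\Bigr)\le d^{-7|I|}. \tag{4}$$

*A collision forces these events.* Put $t_i=\sum_{p>i}\epsilon_pu_p^\sigma$. Then
$$
F_i(g_{\sigma_i})=\|\Pi_ig_{\sigma_i}\|\,\langle v-v',u_i^\sigma\rangle,\qquad
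\nabla F_i(g_{\sigma_i})=\Pi_iv-\epsilon_iu_i^\sigma=t_i+\Pi_i(v-v').
$$
So $|F_i(g_{\sigma_i})|\le2\delta$ on $\mathcal C$. Moreover, on $\mathcal C$,
$$|\langle t_i,g_a\rangle|\ge\rho\ \text{ for some }a<\sigma_i\quad\Longrightarrow\quad\mathcal E_i. \tag{5}$$
Indeed, the hypothesis gives $|\langle\nabla F_i,g_a\rangle|\ge\rho-2\delta\ge\rho/2$. The vector $g_a$ is supported on coordinates below $\sigma_i$ and has $\ell_1$ norm at most $2\sqrt d$. So one of those partial derivatives has modulus at least $\beta$.

*Part (a).* Let $I=\{i<j:\sigma_i\ge j\}$ and $I'=\{i'\ge j:\sigma_{i'}<j\}$. Both sets have size $r$. For $i\in I$ and $i'\in I'$,
$$\langle t_i,g_{\sigma_{i'}}\rangle=\sum_{i<p\le i'}\epsilon_pR^\sigma_{pi'} .$$
This sum contains the term $p=j$, whose coefficient is $\pm1$. For fixed $i$, these $r$ sums are therefore independent, with densities at most $\sqrt{2d}$.

The probability that, for some $i\in I$, all $r$ sums have modulus below $\rho$ is at most $d(2\rho\sqrt{2d})^r\le d^{1-7r}$. Outside this event, (5) shows that $\mathcal C$ implies $\mathcal E_i$ for every $i\in I$. Now apply (4).

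*Part (b).* Here $\sigma_j>j$, and $\Pi_j$ deletes the first $j-1$ coordinates. Thus $\partial_jF_j(g_{\sigma_j})=\epsilon_j\bigl(1-(u_j^\sigma)_j\bigr)$. On $\mathcal W$, coordinate $\sigma_j$ of the unit vector $u_j^\sigma$ is at least $\frac18$. So $|\partial_jF_j|\ge1-\sqrt{63/64}\ge\beta$, and $\mathcal C\subseteq\mathcal E_j$.

*Part (c).* Let $i<i'$ be consecutive elements of $J$ with $\sigma_{i'}<\sigma_i$. On $\mathcal W$, we have $|\langle t_i,g_{\sigma_{i'}}\rangle|=R^\sigma_{i'i'}\ge\frac14$. By (5), $\mathcal C$ implies $\mathcal E_i$ at every descent. Apply (4). ∎

## B Proofs

We repeatedly use $2^{wh(s/w)}/(w+1)\le\binom ws\le2^{wh(s/w)}$ and $\binom ws\ge(w/s)^s$.

### B.1 Lemma 1

For a true pair, $r_{a,C}(X)$ is one of the noises. So the mean of $\psi_{a,C}$ is $\frac14(1-e^{-2\omega^2})$.

For any other pair, (3) gives
$$\Bigl|\int\psi_{a,C}\,dP_\pi\Bigr|\le\sum_\epsilon|c_\epsilon|\exp\bigl(-\omega^2\|u_{a,C}+v_\epsilon^\pi\|^2/2\bigr).$$
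It suffices to show that all these norms exceed $\delta$, since $(3/2)^de^{-d^2/2}\le e^{-d^2/3}$. If $|\epsilon|\ne1$, the norm is at least $\sqrt2-1$. Otherwise $v_\epsilon^\pi=\pm u_{b,D}$ for a true pair $(b,D)$. Work on $\mathcal W$ and consider three cases.

- If $a\in D$, then $\langle u_{b,D},g_a\rangle=0$ and $\langle u_{a,C},g_a\rangle\ge\frac14$. The norm is at least $\frac18$.
- If $a\notin D\cup\{b\}$, then $u_{b,D}$ lies in the span of $\{g_c:c\ne a\}$. The vector $u_{a,C}$ has distance at least $\frac18$ from that span.
- If $a=b$, put $r=|C\triangle D|\ge1$. By symmetry, suppose that $|C\setminus D|\ge r/2$. A norm of at most $\delta$ forces $|\langle u_{a,D},g_c\rangle|\le2\delta$ for all $c\in C\setminus D$. These inner products are independent $\mathcal N(0,1/(2d))$ variables, so this has probability at most $(4\delta\sqrt d)^{r/2}$.

For fixed $\pi$, the probability that $\mathcal W$ holds and $\pi$ is not separated is thus at most
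$$d\sum_{r\ge1}d^r(4\delta\sqrt d)^{r/2}=O(d^{-6}).$$
Average over $\pi$ and apply Markov's inequality. ∎

### B.2 Lemma 2

Fix $m$ and $s$. Let $\mathcal I$ be the set of patterns that are supported on depths $m+1,\dots,m+s$ and are nonzero somewhere at depth $m+s$. By (2),
$$d(P^{m+s}-P^{m+s-1})=\sum_{\epsilon\in\mathcal I}c_\epsilon\chi_\epsilon^\pi\,dP^m,\qquad\chi_\epsilon^\pi=e^{\mathrm i\omega\langle v_\epsilon^\pi,y\rangle}.$$

**Reduction to correlations.** Write $\mathbb E_m$ for expectation given $G$ and $\mathcal G_m$. Let $\sigma$ be a conditionally independent copy of $\pi$.

The span of the $u_j^\pi$ of depth greater than $m$ is determined by the state. Under $P^m$, the projection of $y$ on this span is standard Gaussian. Therefore
$$\int\overline{\chi_\epsilon^\pi}\,\chi_\epsilon^\sigma\,dP^m=\exp\bigl(-\omega^2\|v_\epsilon^\pi-v_\epsilon^\sigma\|^2/2\bigr).$$
Let $K_\epsilon$ be the $\mathbb E_m$-expectation of this quantity.

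Complexify the feature space, and choose a unit vector $z_\pi$ in the direction of $\int\Phi\chi_\epsilon^\pi\,dP^m$. Since $\|\Phi\|\le1$, the Cauchy–Schwarz inequality gives
$$
\mathbb E_m\Bigl\|\int\Phi\chi_\epsilon^\pi\,dP^m\Bigr\|
=\int\bigl\langle\Phi,\mathbb E_m[\overline{\chi_\epsilon^\pi}z_\pi]\bigr\rangle dP^m
\le\bigl\|\mathbb E_m[\overline{\chi_\epsilon^\pi}z_\pi]\bigr\|_{L^2(P^m)}\le\sqrt{K_\epsilon}.
$$
It remains to prove, for most states, the inequality
$$\sum_{\epsilon\in\mathcal I}4^{-|\epsilon|}\sqrt{K_\epsilon}\le\kappa(w,s), \tag{6}$$
which does not involve $\Phi$.

In the rest of the proof we average over both $G$ and the orders. Since the columns of $G$ are exchangeable, we may relabel them so that $\pi=\mathrm{id}$. Then $\sigma$ is a uniform permutation of the middle $w$ positions. Set
$$d_0=\frac d{\sqrt{\log\log d}},\qquad\Gamma=\sum_{i\le d_0}\binom di=2^{o(d)},\qquad q=\frac1{s\binom ws}\ge e^{-2d}.$$

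**Patterns with $|\epsilon|\le d_0$.** Choose a position $j$ of depth $m+s$ in the support of $\epsilon$. The pair $(\sigma_j,\{\sigma_1,\dots,\sigma_{j-1}\})$ is uniform over $1/q$ values. Let $K'_\epsilon$ be the contribution to $K_\epsilon$ from the event that this pair differs from the corresponding pair of $\pi$. Then $K_\epsilon\le q+K'_\epsilon$.

At most $d^{2r+1}$ values of the pair have a given $r$ in Lemma 3. Parts (a) and (b) of that lemma give
$$
\mathbb E[\mathbf 1_{\mathcal W}K'_\epsilon]\le e^{-d^2/2}+q\Bigl(d^{-6}+\sum_{r\ge1}2d^{2-5r}\Bigr)\le3d^{-3}q.
$$

Let $V$ be the sum of $4^{-|\epsilon|}$ over these patterns, so that $V\le\min\{(9/4)^s,\Gamma\}$. By Markov's inequality, $\sum4^{-|\epsilon|}K'_\epsilon\le qV$ on $\mathcal W$, outside an event of probability $3d^{-3}$. Since $\sqrt{K_\epsilon}\le\sqrt q\,(1+K'_\epsilon/q)$, these patterns then contribute at most $2V\sqrt q$ to (6).

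**Patterns with $|\epsilon|=p>d_0$.** Put $b=\lceil d/\log d\rceil$. The values of $\sigma$ on the support of $\epsilon$ have a uniformly random relative order. A permutation with fewer than $b$ descents is determined by assigning each value to one of $b$ increasing runs. So the probability of fewer than $b$ descents is at most
$$\frac{b^p}{p!}\le\Bigl(\frac{eb}{d_0}\Bigr)^{d_0}=\exp\Bigl(-(1+o(1))\,d\sqrt{\log\log d}\Bigr)\le e^{-7d}.$$
By Lemma 3(c),
$$\mathbb E[\mathbf 1_{\mathcal W}K_\epsilon]\le e^{-d^2/2}+e^{-7d}+d^{-7b}\le3e^{-7d}.$$
The expected contribution of these patterns to (6), on $\mathcal W$, is therefore at most $(3/2)^d\sqrt3\,e^{-7d/2}\le2e^{-3d}$. Outside an event of probability $2e^{-2d}$, their contribution is at most $e^{-d}\le\sqrt q$.

**Conclusion.** Take a union bound over the at most $d^2$ pairs $(m,s)$. The probability that $\mathcal W$ holds and (6) fails for some pair is $O(1/d)$.

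Let $A_m$ be the event that (6) holds for all $s$ at all levels up to $m$. Markov's inequality over $G$ gives $\mathbb P(A)\ge1-d^{-1/2}$ with probability $1-o(1)$. ∎

### B.3 Theorem 1

We start with two lemmas that also serve the later proofs.

Let $U_m\in\mathcal G_m$ be the event that variables $1$ and $2$ both have depth greater than $m$. It has probability $w(w-1)/(d(d-1))$. Given the state, the label is uniform on $U_m$ and is determined outside $U_m$.

**Lemma 4.** *Suppose that $m/d\to\beta$. Let $F,F'$ be real scores such that $F'$ is $\mathcal G_m$-measurable and $F-F'\to0$ in probability. Then $\liminf\mathbb E\,\varphi(-lF)\ge(1-2\beta)^2$.*

*Proof.* The function $\bar\varphi=\min\{\varphi,2\}$ is bounded and Lipschitz. Convexity and nonnegativity of $\varphi$ give $\bar\varphi(z)+\bar\varphi(-z)\ge2$. Hence
$$\mathbb E\,\varphi(-lF)\ge\mathbb E\,\bar\varphi(-lF')-o(1)\ge\mathbb P(U_m)-o(1).\qquad∎$$

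**Lemma 5.** *Fix a state at level $m$ and $1\le s\le w/2$, and put $M=2\sum_{i\le s}i\binom wi$. There is a continuous, shift-invariant, characteristic kernel with the following property. If two separated orders extend this state and have different states at level $m+s$, their embeddings are more than $1/(5\sqrt{2M})$ apart.*

*Proof.* There are $M$ pairs $(a,C)$ that can be true at depths $m+1,\dots,m+s$. Summing over them, set
$$k(x,x')=\tfrac12e^{-\|x-x'\|^2}+\frac1{2M}\sum_{(a,C)}\cos\bigl(\omega\,r_{a,C}(x-x')\bigr).$$
Then $k(x,x)=1$, and the Gaussian summand makes $k$ characteristic. By the cosine subtraction formula, each $\psi_{a,C}/\sqrt{2M}$ is a coordinate of a feature map of $k$.

One of these pairs is true for the first order and false for the second. By Lemma 1, the two means of its function $\psi_{a,C}$ differ by more than $\frac15$. ∎

**Lower bound.** We may assume $\lambda<1$. Take $h^{-1}(\lambda)<\beta<\frac12$ and $m=\lceil\beta d\rceil$. Lemma 2 at level $0$ gives, for every kernel,
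$$\mathbb E\|\mu_k(P_\pi)-\mu_k(P_\pi^m)\|\le\sum_{m<s\le d/2}\kappa(d,s)\le2^{-h(\beta)d/2+o(d)}.$$
If $f$ is $2^{\lambda d/2}$-Lipschitz, Lemma 4 therefore applies to $F=f(\mu_k(P_\pi))$ and $F'=f(\mu_k(P_\pi^m))$. This holds along any sequence of kernels and classifiers. Let $\beta\downarrow h^{-1}(\lambda)$.

**Upper bound.** Take $0<\lambda'<\lambda$, and the largest $s\le d/2$ with $h(s/d)\le\lambda'$. Use the kernel of Lemma 5 with $m=0$, so that $M\le d^22^{\lambda'd}$.

On the embeddings of separated orders, set $f=0$ if $U_s$ holds, and $f=d\cdot l$ otherwise. This function depends only on the state at level $s$. Its Lipschitz constant is therefore at most $10d\sqrt{2M}\le2^{\lambda d/2}$.

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extend $f$ and clip it to $[-d,d]$. Its risk is at most
$$\mathbb P(U_s)+\varphi(-d)+d^{-2}\varphi(d)=T_{\lambda'}(1)^2+o(1).$$
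Let $\lambda'\uparrow\lambda$. The statement for $L=2^{o(d)}$ follows by monotonicity, letting $\lambda\downarrow0$. ∎

### B.4 Theorem 2

**Upper bounds.** For a separated order, Lemma 5 lets one round advance the known state by $s$ levels, provided that $\tau\le1/(10\sqrt{2M})$. If $w$ variables remain at the end, guessing on the undetermined labels gives error at most $\frac12(w/d)^2+d^{-2}$.

For (a), fix $0<\lambda'<\lambda$. In each round with $w>0$, use the largest $s\le w/2$ with $wh(s/w)\le\lambda'd$. Then $M\le d^22^{\lambda'd}$, and the next value of $w/d$ is at most $T_{\lambda'}(w/d)+2/d$. Iterate $t$ times and let $\lambda'\uparrow\lambda$.

For (b), use $s=\min\{\lfloor K\rfloor,w/2\}$, skipping the round if $s=0$. Then $M=O(d^{\lfloor K\rfloor})=o(\tau^{-2})$, as required.

**An adversary.** Fix a procedure and an integer $b\ge0$. If the procedure is randomized, condition on its seed. The adversary keeps a level, starting at $m_0=0$. In round $i$, with $m=m_{i-1}$, it computes
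$$D_s=\|\mu_{k_i}(P^{m+s})-\mu_{k_i}(P^{m+s-1})\|,\qquad1\le s\le d/2-m .$$
Its *jump* $s_i$ is the largest $s>b$ with $D_s>\tau/(2s^2)$, or $b$ if there is none. It sets $m_i=\min\{m+s_i,d/2\}$ and answers $\mu_{k_i}(P^{m_i})$. This answer is valid because $\sum_s1/(2s^2)<1$.

Fix a level $m^*$. Consider a second adversary that ignores levels beyond $m^*$ and caps its own level at $m^*$. Its answers, and hence the output of the procedure, are $\mathcal G_{m^*}$-measurable. The two runs agree whenever $m_t\le m^*$. So the error against the first adversary is at least
$$\tfrac12\mathbb P(U_{m^*})-\mathbb P(m_t>m^*). \tag{7}$$

Put $w_i=d-2m_i$ and $\alpha(w,s)=\min\{1,\,2s^2\kappa(w,s)/\tau\}$. We claim that every prescribed sequence of jumps satisfies
$$\mathbb P\bigl(A\cap\{\text{the first }i\text{ jumps are }s_1,\dots,s_i\}\bigr)\le\prod_{p\le i:\ s_p>b}\alpha(w_{p-1},s_p). \tag{8}$$

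To see this, consider the run that uses the prescribed levels regardless of the $D_s$. In that run, $k_p$ is $\mathcal G_{m_{p-1}}$-measurable. For $s_p>b$, the event $A_{m_{p-1}}\cap\{D_{s_p}>\tau/(2s_p^2)\}$ belongs to $\mathcal G_{m_p}$. By Lemma 2 and Markov's inequality, its probability given $\mathcal G_{m_{p-1}}$ is at most $\alpha(w_{p-1},s_p)$. On the event in (8), this run is the actual run, and all these events occur. Successive conditioning proves (8).

**Lower bound in (a).** Take $b=0$ and $\lambda'>\lambda$. Put $x=T^t_{\lambda'}(1)$ and $m^*=\lfloor(1-x)d/2\rfloor$.

Call a jump $s\ge1$ from $w$ remaining variables *long* if $wh(s/w)>\lambda'd$. A long jump has $\alpha(w,s)\le2^{-(\lambda'-\lambda)d/2+o(d)}$. There are at most $d^t$ sequences of jumps. By (8), no jump is long, with probability $1-o(1)$.

In that case $w_i/d\ge T_{\lambda'}(w_{i-1}/d)$ for all $i$. Monotonicity gives $w_t\ge xd$, and so $m_t\le m^*$. By (7), the error is at least $x^2/2-o(1)$. Let $\lambda'\downarrow\lambda$.

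**Lower bound in (b).** Take $b=\lfloor K\rfloor$. We may assume $b\theta<\frac12$. Fix $\eta>0$ with $c:=1-2(b\theta+\eta)>0$, and put $m^*=\lfloor(b\theta+\eta)d\rfloor$.

The definition of $\kappa$ and the inequality $2^{1/4}\cdot\frac94\le3$ give
$$
2^{s/4}\kappa(w,s)\le\begin{cases}3\,(9s/w)^{s/2},&s\le w/100,\\3\Gamma\,2^{-w/400},&w/100<s\le w/2.\end{cases} \tag{9}
$$
For $b<s\le w/100$, we have $(9s/w)^{s/2}\le(9s/w)^{(b+1)/2}(0.3)^{s-b-1}$. Consequently
$$\zeta:=\max_{cd\le w\le d}\ \sum_{b<s\le w/2}2^{s/4}\alpha(w,s)=O\bigl(d^{(K-b-1)/2}\bigr)=o(1).$$

Suppose that the level first exceeds $m^*$ in round $i\le t$. Each of these $i$ jumps starts with $w\ge cd$. The jumps equal to $b$ total at most $b\theta d$, so the larger jumps total more than $\eta d$.

Multiply the right side of (8) by $2^{-\eta d/4}\prod_{s_p>b}2^{s_p/4}$, which is at least $1$, and sum over all such sequences. This gives
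$$\mathbb P(A\cap\{m_t>m^*\})\le t\,(1+\zeta)^t\,2^{-\eta d/4}\longrightarrow0 .$$
By (7), the error is at least $c^2/2-o(1)$. Let $\eta\downarrow0$. ∎

### B.5 Theorem 3

**Lower bound.** Fix $0<\beta<\frac12$. Put $m^*=\lfloor\beta d\rfloor$ and $\nu_m=2^{\min\{m,m^*\}/4}$.

Let $H_i^m$ be layer $i$ of the network on input $P^m$, and put $\mu_i^m=\int H_i^m\,dP^m$. Define $\Psi_i^0=H_i^0$ and $\Psi_i^m=H_i^m-H_i^{m-1}$. Each $\Psi_i^m$ is $\mathcal G_m$-measurable, and
$$\mu_i^m-\mu_i^{m-1}=\int\Psi_i^m\,dP^m+\sum_{p<m}\int\Psi_i^p\,d(P^m-P^{m-1}). \tag{10}$$
Let $a_i^m=\mathbb E[\mathbf 1_{A_m}\sup_x\|\Psi_i^m(x)\|]$, so that $a_i^0\le1$. Set
$$Y_i=\sum_{m=1}^{d/2}\nu_ma_i^m,\qquad Z_i=\sum_{m=1}^{d/2}\nu_m\,\mathbb E\bigl[\mathbf 1_{A_m}\|\mu_i^m-\mu_i^{m-1}\|\bigr].$$

After multiplication by $\mathbf 1_{A_m}$, term $p$ of the sum in (10) has expected norm at most $2a_i^p\nu_p/\nu_m$. For $p\ge m^*$, this is the trivial bound. For $p<m^*$, use $A_m\subseteq A_p$ and Lemma 2, noting that $\kappa(d-2p,s)\le2^{-s/4}$ for large $d$ by (9).

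Summing over $m$ gives $Z_i\le d(1+Y_i)$. The Lipschitz property gives $Y_{i+1}\le L(Y_i+Z_i)$. Also $Y_1=0$, because the first layer does not depend on $P$. Thus $1+Y_{i+1}\le2dL(1+Y_i)$, and $Z_t\le d(2dL)^{t-1}$. It follows that
$$\mathbb E\bigl[\mathbf 1_A\,|f(\mu_t^{d/2})-f(\mu_t^{m^*})|\bigr]\le L\,2^{-m^*/4}Z_t\le(2dL)^t\,2^{-m^*/4}\longrightarrow0 .$$
By Lemma 4, the risk is at least $(1-2\beta)^2-o(1)$. Let $\beta\downarrow0$.

**Upper bound.** Let $H_1=M^{-1/2}(\psi_{a,C})$, where $(a,C)$ ranges over all $M=d2^{d-1}$ pairs. Each later layer multiplies the pooled vector by $L$ and projects it onto the unit ball.

For a separated order, Lemma 1 shows that the first pooled vector is $(z_\pi+o(1))/(4\sqrt M)$. Here $z_\pi$ is the indicator vector of the $d$ true pairs, and the error is in Euclidean norm. The pooled vector has norm at least $2^{-d}$, so $\lceil d/\log_2L\rceil$ further layers normalize it to unit length.

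The normalized vectors of distinct separated orders are at least $d^{-1/2}$ apart. On them, the score $d\cdot l$ has Lipschitz constant at most $2d^{3/2}\le L$. Extend and clip this score as in Section B.3. The resulting risk is at most $\varphi(-d)+d^{-2}\varphi(d)=o(1)$. ∎
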